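# Delimiting Trainability Loss in Deep Graph Networks: Exact Polynomial Rates for the GNTK

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep graph convolutional networks (GCNs) are hard to train. Huang et al. (2022) explained this by showing that, under mean aggregation, the Graph Neural Tangent Kernel (GNTK) degenerates exponentially fast in the depth $l$. We determine how far this conclusion extends to the standard ReLU GCN with symmetric normalization and random biases. At the critical weight variance, if colour refinement splits the graph into $r\ge2$ classes, then exactly $r$ eigenvalues of the GNTK escape the exponential collapse. For each of them we prove matching upper and lower bounds of order $l^{(3-s_i)/2}$, where $s_i$ is a dyadic rational determined by a cost on rooted trees. On almost every graph, the condition number is bounded below the critical variance, has order $\sqrt l$ at it, and is exponential above it. With initial residual connections and distinct node features, the same holds on every connected graph. Finally, we construct graphs with $8k+1$ nodes on which the condition number has order $l^{(3/2)^{k-1}/2}$, so no single polynomial serves for all graphs.

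## 1 Introduction

GCNs (Kipf & Welling, 2017) are a basic tool for node classification, but they rarely gain from having many layers. The usual explanation is *over-smoothing*: repeated aggregation brings node representations together at an exponential rate (Li et al., 2018; Oono & Suzuki, 2020). Huang et al. (2022) carried this explanation over to optimization. They showed that the entries of the GNTK approach a common value exponentially fast, and that residual connections between consecutive layers leave the rate exponential. In search of a polynomial rate, they proposed dropping edges down to a percolation threshold.

Their analysis treats aggregation as a Markov transition matrix. The network of Kipf and Welling, which they use in their experiments, is normalized symmetrically instead. For ReLU networks without biases the difference is only a rescaling of the nodes. With biases it matters, because the rescaled bias varies from node to node and is added again in every layer. This raises two questions:

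- *How much of the exponential loss of trainability remains for the standard GCN with biases?*
- *Where the loss is not exponential, what is its exact rate, and how bad can that rate be?*

We answer both by finding the order of every eigenvalue of the GNTK that is not exponentially small. Linearizing around the over-smoothed state does not suffice. Some directions are created only by the kink of the ReLU, and each further use of the kink creates them on a smaller scale. Our contributions are as follows.

- We prove matching polynomial bounds for the top $r$ eigenvalues of the GNTK, on every connected graph with $r\ge 2$ colour classes. The other eigenvalues are exponentially small (Theorem 1). We also find the exact order of the angle between any two nodes of different colours (Theorem 2).
- We show that the condition number at criticality has order $\sqrt l$ on almost every graph, with no edges dropped. Below criticality it is bounded in the depth. Initial residual connections give the same behavior under either normalization (Theorem 3).
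- We construct graphs of maximum degree five on which the exponent of the condition number is exponential in the number of nodes (Theorem 4). This matches our general upper bound up to the base of the exponential.

## 2 Background and Preliminaries

### 2.1 Infinitely-wide ReLU Layers

Let $\phi(x)=\max\{0,x\}$. For a positive semidefinite (PSD) matrix $M$ with positive diagonal and $Z\sim\mathcal N(0,M)$, put

$$F(M)_{uv}=2\,\mathbb E[\phi(Z_u)\phi(Z_v)],\qquad \dot F(M)_{uv}=2\,\mathbb P(Z_u>0,Z_v>0)=1-\theta_{uv}/\pi ,$$

where $\theta_{uv}=\arccos(M_{uv}/\sqrt{M_{uu}M_{vv}})$ (Cho & Saul, 2009). Both matrices are PSD. Since $F(M)_{uv}=\mathbb E[Z_uZ_v\mathbf 1\{Z_uZ_v>0\}]$ and $\phi(x)=(x+|x|)/2$, we have

$$F(M)_{uu}=M_{uu},\qquad F(M)_{uv}\ge M_{uv},\qquad F(M)\succeq M/2. \tag{1}$$

### 2.2 Tangent Kernels and Trainability

At infinite width, a gradient step of size $\eta$ on the squared loss multiplies the training residual by $I-\eta\Theta$. Here $\Theta$ is the tangent kernel on the labelled points (Jacot et al., 2018; Lee et al., 2019). Like Xiao et al. (2020) and Huang et al. (2022), we measure trainability by the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\Theta$ and the condition number $\kappa=\lambda_1/\lambda_n$.

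### 2.3 Graph Convolutional Networks

Let $G$ be a connected graph with $n\ge2$ nodes, adjacency matrix $A$ and node features $x_u$. Write $d_u=\deg(u)+1$, $D=\mathrm{diag}(d)$ and $P=D^{-1}(A+I)$. The matrix $P$ is a reversible transition matrix with stationary distribution $\mu\propto d$. Fix $\alpha\in(0,1)$ that bounds the moduli of its eigenvalues other than $1$.

We aggregate with $S=D^{\gamma}PD^{-\gamma}$, where $\gamma=0$ gives mean aggregation and $\gamma=1/2$ gives symmetric normalization. The first layer $h^{(1)}$ is affine in the features, and

$$h^{(l+1)}(u)=\frac{\sigma_w}{\sqrt N}\sum_vS_{uv}W^{(l)}\phi\big(h^{(l)}(v)\big)+\sigma_b\,b^{(l)}+\sigma_x\,U^{(l)}x_u .$$

The network of depth $l$ outputs $\sigma_wN^{-1/2}w^\top\phi(h^{(l)}(u))$. All parameters are initialized as standard Gaussians, and the width $N$ tends to infinity.

**We assume $\sigma_b>0$ throughout.** The plain GCN has $\sigma_x=0$. Taking $\sigma_x>0$ adds an initial residual connection, in the spirit of Chen et al. (2020). We write $\chi=\sigma_w^2/2$, so that $\chi=1$ is critical.

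## 3 Biases Provably Limit the Loss of Trainability

### 3.1 GNTK Formulation

By homogeneity of $\phi$, replacing every kernel $M$ by $D^{-\gamma}MD^{-\gamma}$ replaces $S$ by $P$. This preserves angles and changes each eigenvalue by a factor between $1/n$ and $1$. The usual recursions (Du et al., 2019) for the Gaussian process kernel (GPK) $\Sigma_l$ and the GNTK $\Theta_l$ then become

$$\begin{aligned}
\Sigma_{l+1}&=\chi PF(\Sigma_l)P^\top+B,\\
\Theta_l&=\chi F(\Sigma_l)+\chi\dot F(\Sigma_l)\odot T_l,\\
T_{l+1}&=P\Theta_lP^\top+B .
\end{aligned}\tag{2}$$

Here $\odot$ is the entrywise product, and $T_1=\Sigma_1$ may be any PSD matrix with positive diagonal. The source term is $B=\sum_ig_ig_i^\top$. The vector $g_1=\sigma_bD^{-\gamma}\mathbf 1$ is positive, and the other $g_i$ are the columns of $\sigma_xD^{-\gamma}X$, where $X$ is the feature matrix. All our theorems concern recursion (2).

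### 3.2 Tree Functions and Their Costs

We view vectors in $\mathbb R^n$ as functions on the nodes and multiply them pointwise.

**Definition 1 (Tree functions).** Each $g_i$ is a *tree function* of cost $1$. Let $f_1,\dots,f_m$ be tree functions of costs $b_1\ge\dots\ge b_m$. Then $f_1\cdots f_m$ is a *product*, and $P(f_1\cdots f_m)$ is a tree function, both of cost

$$b_1+b_2/2,\qquad\text{where } b_2=0\text{ if }m=1 .$$

A function with several constructions may have several costs. A path has cost $1$ whatever its length, and a complete binary tree of height $k$ has cost $(3/2)^k$. Each bounded interval contains finitely many costs.

For $a\ge0$, let $\mathcal P_a$ be the partition of the nodes by the values of all tree functions of cost at most $a$. Let $\mathcal A_a$ be the algebra of functions that are constant on its cells. For $a<1$ there is a single cell.

The limit $\mathcal A_\infty$ is the smallest $P$-invariant algebra containing $\mathbf 1$ and the $g_i$. Put $r=\dim\mathcal A_\infty$.

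When $\gamma=1/2$, this algebra contains $d$ and $1/d$, so invariance under $P$ is the same as invariance under $A$. Hence $\mathcal P_\infty$ is the coarsest equitable partition of $G$, which is the output of colour refinement. If $\sigma_x>0$, the features serve as initial colours.

**Definition 2 (Exponents).** Let $\mathcal U_s$ be the span of the functions

$$\varphi_1\,P\big(\varphi_2\,P(\cdots P\varphi_m)\big),\qquad m\ge1,\quad \varphi_j\in\mathcal A_{a_j},\quad a_1+\dots+a_m\le s .$$

For $i\le r$, let $s_i=\min\{s\ge0:\dim\mathcal U_s\ge i\}$.

These minima exist because $\mathcal A_s\subseteq\mathcal U_s\subseteq\mathcal A_\infty$ and $\mathcal U_s$ changes only at sums of costs. Tree functions describe the forward pass, and the chains in Definition 2 describe backpropagation.

### 3.3 Trainability in the Large Depth

Define the effective depth $\Lambda_l=1+\chi+\dots+\chi^{l-1}$. It equals $l$ at criticality and tends to $1/(1-\chi)$ when $\chi<1$.

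**Theorem 1 (Spectrum of the GNTK).** *There are positive constants $c,C,\Lambda_*$, depending only on $G$, $B$ and $\Sigma_1$, such that the following hold whenever $\chi\in[1/2,1]$ and $\Lambda_l\ge\Lambda_*$.*

*(a) If $r\ge2$, then for every $i\le r$,*

$$c\,\Lambda_l^{(3-s_i)/2}\le\lambda_i(\Theta_l)\le C\,\Lambda_l^{(3-s_i)/2}.$$

*Moreover $s_1=0$, $s_2=1$ and $s_r\le(3/2)^{r-2}$.*

*(b) For every $i>r$, $\lambda_i(\Theta_l)\le Cl^2\alpha^l$.*

For a plain GCN with mean aggregation, or on a regular graph, $r=1$. Part (b) is then the collapse found by Huang et al. (2022). Under symmetric normalization, part (a) shows that this rank-one exponential collapse fails on every non-regular graph.

The exponents come from the geometry of the representations. Let $\theta_l(u,v)$ be the angle determined by $\Sigma_l$. Let $b(u,v)$ be the least cost of a tree function that separates $u$ from $v$.

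**Theorem 2 (Rate of over-smoothing).** *In the setting of Theorem 1, if $b(u,v)<\infty$, then*

$$c\,\Lambda_l^{-b(u,v)/2}\le\theta_l(u,v)\le C\,\Lambda_l^{-b(u,v)/2}.$$

We outline the argument here and give full proofs in Appendices A and B. The source builds up a common component of norm $\sqrt{\Lambda_l}$, while differences between nodes stay bounded. The largest angles therefore have order $\epsilon=\Lambda_l^{-1/2}$.

If a cell of nodes lies at angle $\epsilon^a$ from all other nodes, a fraction of order $\epsilon^a$ of the ReLU gates isolates its contribution. The layer can thus multiply an existing signal by the indicator of the cell, at the price of a factor $\epsilon^{a/2}$ in amplitude. This gives the rule $b_1+b_2/2$. The same gate disagreements erase gradient correlations after about $1/\epsilon$ layers, which gives the overall scale $\Lambda_l^{3/2}$.

**Corollary 1 (Trainability of ultra-wide GCNs).** *Suppose $r=n$ in Theorem 1, and let $\delta\in(0,1/2]$. For any labelled set and any labels, gradient descent with $\eta=1/\lambda_1(\Theta_l)$ shrinks the residual by a factor $\delta$ within $O(\Lambda_l^{s_n/2}\log(1/\delta))$ steps. If all nodes are labelled, some residual needs $\Omega(\Lambda_l^{s_n/2})$ steps to be halved, for every $\eta\le2/\lambda_1(\Theta_l)$.*

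*Proof.* Every principal submatrix of $\Theta_l$ has spectrum in $[\lambda_n,\lambda_1]$, so each step contracts the residual by $1-1/\kappa$. Along the last eigenvector, $t$ steps leave at least a fraction $1-2t/\kappa$ of the residual. By Theorem 1, $\kappa$ has order $\Lambda_l^{s_n/2}$. ∎

## 4 Towards Trainable Deep GCNs

At criticality, Theorem 1 shows that $\kappa$ grows at least like $\sqrt l$ whenever $r\ge2$. This best possible rate is also the typical one.

**Theorem 3 (Three phases).** *Suppose that $\mathcal A_1=\mathbb R^n$. For fixed $\sigma_w>0$ and $l\to\infty$,*

$$\kappa(\Theta_l)=\begin{cases}O(1)&\text{if }\sigma_w^2<2,\\ \Theta(\sqrt l)&\text{if }\sigma_w^2=2,\\ e^{\Omega(l)}&\text{if }\sigma_w^2>2.\end{cases}$$

*The hypothesis holds in each of the following cases:*

1. *$\gamma=1/2$, for a fraction $1-o(1)$ of all graphs on $n$ labelled nodes, whatever the features;*
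2. *$\sigma_x>0$ and the features are pairwise distinct, for every connected graph and either normalization.*

The proof is in Appendix C. In a fully-connected network the ordered phase is exponentially ill-conditioned (Xiao et al., 2020), whereas here it is the well-conditioned phase. Case 2 shows that the negative results of Huang et al. (2022) on residual connections cannot be extended to connections from the input.

## 5 A Worst-case Example

The bound $s_r\le(3/2)^{r-2}$ allows very large exponents. We show that exponential growth does occur, by chaining the parity gadget of Cai et al. (1992).

Fix $k\ge2$. The graph $G_k$ has a node $o$ and, for each $j=1,\dots,k$, three blocks:

- two nodes $E_j(\pm1)$;
- two nodes $E_j'(\pm1)$;
- four nodes $Q_j(\eta,\eta')$ with $\eta,\eta'\in\{\pm1\}$.

Its edges are as follows:

- $o$ is joined to $E_1(1)$ and $E_1'(1)$;
- $E_j'(1)$ is joined to $E_j'(-1)$;
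- $Q_j(\eta,\eta')$ is joined to $E_j(\eta)$ and $E_j'(\eta')$;
- for $j<k$, $Q_j(\eta,\eta')$ is also joined to $E_{j+1}(\eta\eta')$ and $E'_{j+1}(\eta\eta')$.

Thus $G_k$ has $n=8k+1$ nodes and maximum degree five.

**Theorem 4 (No universal polynomial).** *For the plain GCN with symmetric normalization on $G_k$, we have $r=n$ and $s_n=(3/2)^{k-1}$. Hence, at $\sigma_w^2=2$ and as $l\to\infty$,*

$$\kappa(\Theta_l)=\Theta\big(l^{\frac12(3/2)^{k-1}}\big).$$

Each gadget passes a signal on only by multiplying two copies of it, which multiplies its cost by $3/2$. The proof is in Appendix D.

## 6 Related Work

**Kernels of wide GCNs.** Du et al. (2019) introduced the GNTK, and Huang et al. (2022) studied it in the large depth. The closest analysis of our model is that of Niu et al. (2023), who consider the GPK of a ReLU GCN with biases. They show that correlations tend to one without biases, that a subsequence converges below the critical variance, and that the rescaled limit has rank one above it. The last case of Theorem 3 is a GNTK counterpart of their rank-one limit.

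Epping et al. (2024) find a phase without over-smoothing for a saturating activation with large weights. They also note that the Kipf–Welling operator lacks the constant fixed point. Sabanayagam et al. (2023) show that skip connections retain class information at infinite depth, for linear GCNs on a population block model. To our knowledge, neither the polynomial rates nor their exponents appear in earlier work.

**Deep graph neural networks.** Rusch et al. (2023) observed experimentally that biases can keep the Dirichlet energy from decaying. Scholkemper et al. (2025) proved that initial residual connections prevent collapse in linearized networks, whose reachable features form a Krylov subspace. That subspace corresponds to our tree functions of cost $1$, and the higher costs are effects of the nonlinearity. Chen et al. (2025) derive over-smoothing rates with and without residual connections from the multiplicative ergodic theorem. Our Lemma 1 adapts the contraction argument of Oono & Suzuki (2020).

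**Colour refinement.** Its relation to graph networks is due to Xu et al. (2019) and Morris et al. (2019). Its description by trees is due to Dvořák (2010) and Dell et al. (2018). Babai et al. (1980) showed that it separates all nodes of almost every graph. These results determine which nodes can be distinguished. Our cost measures how strongly a deep random network distinguishes them.

## 7 Conclusion and Discussion

For the standard GCN with biases at criticality, exponential loss of trainability affects exactly $n-r$ eigenvalues. When colour refinement separates all nodes, the condition number is polynomial in the depth. Its exponent is $1/2$ at best and for almost every graph, and is $2^{\Theta(n)}$ at worst.

These results have limits. The width tends to infinity first, the constants depend on the graph, and each aggregation is followed by one ReLU layer. The theorems concern fitting the labels and do not address test accuracy. We have run no experiments, so the depth at which these rates become visible on benchmark graphs remains open.

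## A Appendix: Proofs for Theorem 2

### A.1 Conventions

In Appendices A and B, $\chi\in[1/2,1]$. We write $|x|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $e_u$ for the coordinate vectors.

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $G,B,\Sigma_1$ and on the fixed exponents and functions under discussion. They never depend on $l$, $\chi$ or the test vectors $x,y$. "Eventually" means whenever $\Lambda_l$ exceeds such a constant.

Put $\epsilon=\epsilon_l=\Lambda_l^{-1/2}$. From $\Lambda_{l-j}\le\Lambda_l\le\Lambda_{l-j}+j$ we get $\epsilon_l\le\epsilon_{l-j}\le\sqrt{1+j}\,\epsilon_l$. A bounded shift of $l$ therefore changes only constants. Also, for every real $p$ and every nonnegative sequence with $\nu_1\lesssim1$,

$$\nu_{l+1}\le\alpha\nu_l+C\epsilon_l^p\ \text{ for all }l\quad\Longrightarrow\quad\nu_l\lesssim\epsilon_l^p. \tag{3}$$

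By reversibility, the norm $|x|_*=(\sum_ux_u^2/\mu_u)^{1/2}$ satisfies $|P^\top x|_*\le\alpha|x|_*$ for $x\perp\mathbf 1$.

Let $\mathcal V_b$ be the span of $\mathbf 1$ and the tree functions of cost at most $b$. Define $\mathcal W_b$ in the same way from products. Write $\mathcal V_{<b}=\bigcup_{a<b}\mathcal V_a$, with $\mathcal V_{<0}=\{0\}$, and similarly for $\mathcal W$ and $\mathcal U$. The algebra $\mathcal A_a$ is generated by $\mathcal V_a$. The definitions give

$$\mathcal V_b\subseteq\mathcal W_b,\qquad P\mathcal W_b\subseteq\mathcal V_b,\qquad \mathcal A_a\cdot\mathcal V_b\subseteq\mathcal W_{b+a/2}\quad(a\le b), \tag{4}$$

$$\mathcal A_a\cdot P\,\mathcal U_s\subseteq\mathcal U_{s+a},\qquad \mathcal W_b\subseteq\mathcal U_{2b}. \tag{5}$$

To see the last inclusion, induct on the construction of a product $f_1\cdots f_m$. If $f_1$ is some $g_i$ with cost $1$, all factors have cost $1$, and the product lies in $\mathcal A_1\subseteq\mathcal U_1$. Otherwise $f_1\in P\,\mathcal U_{2b_1}$ by induction, and $f_2\cdots f_m\in\mathcal A_{b_2}$.

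### A.2 Contraction under Aggregation

For a partition $\mathcal P$ and a PSD matrix $M$, define

$$\mathrm{var}_{\mathcal P}(M)=\sum_{\Gamma\in\mathcal P}\frac1{2\mu(\Gamma)}\sum_{u,v\in\Gamma}\mu_u\mu_v\|e_u-e_v\|_M^2 .$$

If $y$ sums to zero on each cell, then $\|y\|_M^2\lesssim\mathrm{var}_{\mathcal P}(M)|y|^2$.

**Lemma 1.** *Let $\mathcal P$ be $\mathcal P_0$ or $\mathcal P_\infty$. Let $\bar\theta$ be the largest angle of a kernel $\Sigma$ between nodes of the same cell. Then*

$$\mathrm{var}_{\mathcal P}(PMP^\top)\le\alpha^2\,\mathrm{var}_{\mathcal P}(M),\qquad \mathrm{var}_{\mathcal P}(F(\Sigma))\le\mathrm{var}_{\mathcal P}(\Sigma),$$

$$\mathrm{var}_{\mathcal P}(\dot F(\Sigma)\odot M)\le\mathrm{var}_{\mathcal P}(M)+\bar\theta\max_uM_{uu}.$$

*Proof.* The quantity $\mathrm{var}_{\mathcal P}(M)$ is the expected squared $L^2(\mu)$ distance from $Z\sim\mathcal N(0,M)$ to the space of functions constant on cells. This space is $P$-invariant and contains $\mathbf 1$, so $P$ contracts the distance by $\alpha$. The second bound follows from (1). The third follows from

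$$\|e_u-e_v\|^2_{\dot F(\Sigma)\odot M}=\|e_u-e_v\|_M^2+2M_{uv}\theta_{uv}/\pi.\qquad∎$$

Let $\tau_l=\max_uT_l(u,u)=\max_{u,v}|T_l(u,v)|$.

**Lemma 2.** *We have $\Sigma_l(u,u)\asymp\Lambda_l$ and $\tau_l\lesssim\Lambda_l^2$. For $l\ge2$, $\mu^\top\Sigma_l\mu\gtrsim\Lambda_l$. For $x\perp\mathbf 1$, $\|x\|_{\Sigma_l}+\|x\|_{F(\Sigma_l)}\lesssim|x|$.*

*Proof.* Lemma 1 gives $\mathrm{var}_{\mathcal P_0}(\Sigma_{l+1})\le\alpha^2\mathrm{var}_{\mathcal P_0}(\Sigma_l)+C$, which proves the last claim. By (1) and (2),

$$\max_u\Sigma_{l+1}(u,u)\le\chi\max_u\Sigma_l(u,u)+C,\qquad \mu^\top\Sigma_{l+1}\mu\ge\chi\,\mu^\top\Sigma_l\mu+(\mu^\top g_1)^2 .$$

These give the upper bound on the diagonal and the lower bound on $\mu^\top\Sigma_l\mu$. The lower bound on the diagonal follows from $\|e_u\|_{\Sigma_l}\ge\|\mu\|_{\Sigma_l}-C$ and $\Sigma_l(u,u)\ge c$. Finally, $\tau_{l+1}\le\chi\tau_l+C\Lambda_l$ gives $\tau_l\lesssim\Lambda_l^2$. ∎

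### A.3 A ReLU Layer on Several Scales

Put $K=K_l=\epsilon^2\Sigma_l$, and choose vectors $z_u\in\mathbb R^n$ with Gram matrix $K$. By Lemma 2,

$$|z_u|\asymp1,\qquad\theta_l(u,v)\lesssim|z_u-z_v|\lesssim\epsilon .$$

Let $\xi$ be a standard Gaussian vector, and put $Z_u=\langle z_u,\xi\rangle$ and $I_u=\mathbf 1\{Z_u>0\}$.

**Lemma 3 (Upper bound for one layer).** *Let $t>0$. Suppose that for every $a\in(0,t]$ we have $|z_u-z_v|\lesssim\epsilon^a$ whenever $e_u-e_v\perp\mathcal V_{<a}$. For PSD $M$, put*

$$R_M(y)=\sum_{\text{costs }a<t}\ \sum_{\Gamma\in\mathcal P_a}\epsilon^{a/2}\|\mathbf 1_\Gamma y\|_M .$$

*Then*

$$\|y\|_{F(K)}\le\|y\|_K+CR_K(y)+C\epsilon^{3t/2}|y|, \tag{6}$$

$$\|y\|_{\dot F(K)\odot M}\le\|y\|_M+CR_M(y)+C\epsilon^{t/2}|y|\max_uM_{uu}^{1/2}. \tag{7}$$

*Proof.* Each left side equals $\sqrt2\,\|\sum_uy_uI_uY_u\|_{L^2}$. For (6) we take $Y=Z$. For (7) we take $Y\sim\mathcal N(0,M)$ independent of $\xi$.

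Form a tree of cells. Its root is the whole node set. It has one level $\mathcal P_a$ for each cost $a<t$, followed by a level of singletons, to which we assign $a=t$. Choose a representative node in each cell, and call the root's representative $o$.

For a non-root cell $\Gamma$ at level $a$, let $w$ and $w'$ represent $\Gamma$ and its parent. Put $\Delta_\Gamma=I_w-I_{w'}$. Since $e_w-e_{w'}\perp\mathcal V_{<a}$, we have $\theta_l(w,w')\lesssim|z_w-z_{w'}|\lesssim\epsilon^a$. Telescoping along each branch gives

$$\sum_uy_uI_uY_u=I_o\sum_uy_uY_u+\sum_\Gamma\Delta_\Gamma\sum_{u\in\Gamma}y_uY_u .$$

The first term, multiplied by $\sqrt2$, has norm exactly $\|y\|_K$ in (6), by the symmetry $\xi\mapsto-\xi$. It has norm exactly $\|y\|_M$ in (7), by independence.

The event $\Delta_\Gamma\ne0$ has probability $\theta_l(w,w')/\pi\lesssim\epsilon^a$. This proves (7).

The same event depends only on the direction of the projection of $\xi$ onto a plane containing $z_w$ and $z_{w'}$. Given that direction, $\langle v,\xi\rangle$ has second moment at most $2|v|^2$, for any vector $v$. Hence

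$$\|\Delta_\Gamma\langle v,\xi\rangle\|_{L^2}\lesssim\epsilon^{a/2}|v| .$$

So the levels $a<t$ contribute at most $CR_K(y)$ to (6). At the last level, $Z_w$ and $Z_{w'}$ have opposite signs whenever $\Delta_\Gamma\neq0$. Thus $|\Delta_\Gamma Z_w|\le|\Delta_\Gamma(Z_w-Z_{w'})|$, which has norm $\lesssim\epsilon^{t/2}\epsilon^t$. ∎

The leading coefficient in (6) and (7) is exactly $1$, which lets us iterate these bounds through any number of layers.

**Lemma 4 (Lower bound for one layer).** *Let $\Gamma$ be a set of nodes, $w\in\Gamma$ and $a'>a>0$. Suppose that eventually $\theta_l(u,w)\lesssim\epsilon^{a'}$ for $u\in\Gamma$ and $\theta_l(u,w)\gtrsim\epsilon^a$ for $u\notin\Gamma$. Write $\sum_{u\in\Gamma}y_uz_u=\beta z_w+\zeta$ with $\zeta\perp z_w$. Then eventually*

$$\|y\|_{F(K)}\gtrsim\epsilon^{a/2}|\zeta|+\epsilon^{3a/2}|\beta|,\qquad \dot F(K)\succeq c\,\epsilon^a\mathbf 1_\Gamma\mathbf 1_\Gamma^\top .$$

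*Proof.* Write $\xi=tz_w/|z_w|+\xi'$ with $\xi'\perp z_w$. Eventually all angles are acute. Then $I_u=\mathbf 1\{t>t_u\}$, where $t_u$ depends only on $\xi'$ and has law $\mathcal N(0,\tan^2\theta_l(u,w))$.

Let $\rho=c_0\epsilon^a$, and consider the event

$$\mathcal E=\{|t_u|\le\rho\text{ for all }u\in\Gamma,\ \ |t_u|\ge2\rho\text{ for all }u\notin\Gamma\}.$$

Each condition of the second kind fails with probability $O(c_0)$. For fixed $c_0$, each condition of the first kind fails with probability $o(1)$. So for a small constant $c_0$, eventually $\mathbb P(\mathcal E)\ge3/4$.

Fix $\xi'\in\mathcal E$. As a function of $t$, the sum $\sum_uy_uI_uZ_u$ is affine on $(\rho,2\rho)$ and on $(-2\rho,-\rho)$. Exactly the gates in $\Gamma$ differ between these intervals. Hence the two affine functions differ by

$$\sum_{u\in\Gamma}y_uZ_u=\beta|z_w|t+\langle\zeta,\xi'\rangle .$$

On either interval, $\int(p+qt)^2dt\gtrsim\rho p^2+\rho^3q^2$, and the density of $t$ is bounded below. The conditional second moment of the sum is therefore $\gtrsim\rho\langle\zeta,\xi'\rangle^2+\rho^3\beta^2$. With probability at least $1/2$ we have $|\langle\zeta,\xi'\rangle|\ge|\zeta|/2$. Intersecting this event with $\mathcal E$ proves the first bound.

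Similarly, $\sum_uy_uI_u$ is constant on each interval, and its two values differ by $\langle\mathbf 1_\Gamma,y\rangle$. This gives $\|y\|^2_{\dot F(K)}\gtrsim\rho\langle\mathbf 1_\Gamma,y\rangle^2$. ∎

### A.4 Rates for the GPK

**Lemma 5.** *For every $b\ge0$ and all $l$,*

$$\|x\|_{K_l}\lesssim\epsilon^b|x|\ \text{ for }x\perp\mathcal V_{<b},\qquad \|y\|_{F(K_l)}\lesssim\epsilon^b|y|\ \text{ for }y\perp\mathcal W_{<b}.$$

*Proof.* For $b\le1$ this is Lemma 2. Let $b>1$, and assume the claim for all exponents up to $b-1/3$. Then Lemma 3 applies with $t=2b/3$.

Let $y\perp\mathcal W_{<b}$, and let $\Gamma\in\mathcal P_a$ with $1\le a<t$. Then $a<b-a/2$, so (4) gives $\mathbf 1_\Gamma y\perp\mathcal V_{<b-a/2}$. By induction, $\|\mathbf 1_\Gamma y\|_K\lesssim\epsilon^{b-a/2}|y|$. Thus (6) yields

$$\|y\|_{F(K_l)}\le\|y\|_{K_l}+C\epsilon^b|y|. \tag{8}$$

Let $\nu_l=\sup\{\|x\|_{\Sigma_l}:x\perp\mathcal V_{<b},\ |x|_*\le1\}$. For such $x$ we have $Bx=0$ and $|P^\top x|_*\le\alpha$. By (4), $P^\top x$ is orthogonal to $\mathcal W_{<b}$, and hence to $\mathcal V_{<b}$. So (2) and (8) give

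$$\nu_{l+1}\le\alpha\nu_l+C\epsilon_l^{b-1}.$$

By (3), $\nu_l\lesssim\epsilon^{b-1}$, which is the first claim. The second then follows from (8). ∎

**Lemma 6.** *Let $f\in\mathcal V_b$. Eventually, for all $x$,*

$$|\langle f,x\rangle|\lesssim\epsilon^{-b}\|x\|_{K_l}+\epsilon|x|. \tag{9}$$

*If $f(u)\ne f(v)$, then eventually $\theta_l(u,v)\gtrsim\epsilon^b$.*

*Proof.* We first deduce the angle bound from (9). Write $z_u=(1+\beta)z_v+\zeta$ with $\zeta\perp z_v$. Then $|\beta|\lesssim\epsilon$ and $|\zeta|\lesssim\theta_l(u,v)$. Taking $x=e_u-(1+\beta)e_v$ in (9) gives

$$|f(u)-f(v)|\lesssim\epsilon^{-b}\theta_l(u,v)+\epsilon ,$$

and the last term can eventually be absorbed on the left.

For $f=\mathbf 1$ and $b=0$, apply Lemma 2 to $x-\langle\mathbf 1,x\rangle e_1$ to obtain (9). For $f=g_i$ and $b=1$, use $\Sigma_l\succeq B$ for $l\ge2$.

It remains to treat $f=P(f_1\cdots f_m)$ of cost $b=b_1+b_2/2$. We induct on the cost and, for equal cost, on the length of the construction. It suffices to prove that eventually

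$$|\langle f_1\cdots f_m,y\rangle|\lesssim\epsilon^{-b}\|y\|_{F(K_l)}+\epsilon|y| . \tag{10}$$

Indeed, we may then take $y=P^\top x$ and use $K_{l+1}\succeq cPF(K_l)P^\top$.

If $m=1$, then (10) follows by induction and $F(K)\succeq K/2$.

Let $m\ge2$ and put $a=b_2$, so that $a\le b_1<b$. The function $f_2\cdots f_m$ is a linear combination of indicators of cells $\Gamma\in\mathcal P_a$. Fix such a cell and a node $w\in\Gamma$. Nodes outside $\Gamma$ lie at angle $\gtrsim\epsilon^a$ from $w$, by induction. Nodes inside lie at angle $\lesssim\epsilon^{a'}$ by Lemma 5, where $a'>a$ is chosen with $\mathcal V_{<a'}=\mathcal V_a$. So Lemma 4 applies.

In its notation, $x=\mathbf 1_\Gamma y-\beta e_w$ satisfies $\|x\|_K=|\zeta|$ and $|x|\lesssim|y|$. Using (9) for $f_1$,

$$\begin{aligned}
|\langle\mathbf 1_\Gamma f_1,y\rangle|&\le|\langle f_1,x\rangle|+|\beta f_1(w)|\\
&\lesssim\epsilon^{-b_1}|\zeta|+|\beta|+\epsilon|y|\\
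&\lesssim\big(\epsilon^{-b_1-a/2}+\epsilon^{-3a/2}\big)\|y\|_{F(K)}+\epsilon|y| .
\end{aligned}$$

Since $3a/2\le b_1+a/2=b$, summing over the cells proves (10). ∎

**Proof of Theorem 2.** For the upper bound, apply Lemma 5 to $e_u-e_v\perp\mathcal V_{<b(u,v)}$. The lower bound is Lemma 6. ∎

By Lemmas 5 and 6, Lemma 4 applies to every cell of $\mathcal P_a$ with $a\ge1$. Thus, eventually,

$$\dot F(\Sigma_l)\succeq c\,\epsilon^a\mathbf 1_\Gamma\mathbf 1_\Gamma^\top\qquad(\Gamma\in\mathcal P_a). \tag{11}$$

This also holds for $0\le a<1$, because $\mathbb E I_u=1/2$ and Jensen's inequality give $\dot F\succeq\frac12\mathbf 1\mathbf 1^\top$.

## B Appendix: Proofs for Theorem 1

### B.1 The Exponentially Small Eigenvalues

Take $\mathcal P=\mathcal P_\infty$, so that $\mathrm{var}_{\mathcal P}(B)=0$. Lemma 1 gives $\mathrm{var}_{\mathcal P}(\Sigma_l)\lesssim\alpha^{2l}$, so angles within cells are $\lesssim\alpha^l$. Since $\tau_l\lesssim l^2$, Lemma 1 also gives

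$$\mathrm{var}_{\mathcal P}(\Theta_l)\le\alpha^2\,\mathrm{var}_{\mathcal P}(\Theta_{l-1})+Cl^2\alpha^l .$$

Hence $\|y\|_{\Theta_l}^2\lesssim l^2\alpha^l|y|^2$ on $\mathcal A_\infty^\perp$, which has codimension $r$. Part (b) follows from the Courant–Fischer theorem.

For the rest of this appendix we assume $r\ge2$.

### B.2 Upper Bounds for the GNTK

**Lemma 7.** $\tau_l\lesssim\Lambda_l^{3/2}$.

*Proof.* Some $g_i$ is non-constant. By Lemma 6, some entry of $\dot F(\Sigma_l)$ is therefore eventually at most $1-c\epsilon$. All its entries lie in $[0,1]$.

Fix $j$ such that $P^j$ has positive entries. Iterating (2) gives the entrywise bound

$$|T_{l+j}|\le\tau_l\,P^j\dot F(\Sigma_l)(P^j)^\top+C\Lambda_l\mathbf 1\mathbf 1^\top .$$

So there is a constant $L$ such that

$$\tau_{l+j}\le(1-c\epsilon_l)\tau_l+C\Lambda_l\qquad\text{whenever }\Lambda_l\ge L .$$

By Lemma 2 we can choose $C'\ge C/c$ with $\tau_l\le C'\Lambda_l^{3/2}$ whenever $\Lambda_l\le L+j$. The last display extends this bound to all $l$ by induction. ∎

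**Lemma 8.** *For every $s\ge0$, all $l$ and all $y\perp\mathcal U_{<s}$, we have $\|y\|_{\Theta_l}\lesssim\epsilon^{(s-3)/2}|y|$.*

*Proof.* The case $s=0$ follows from Lemmas 2 and 7. Let $s>0$, and assume the claim for all exponents in $[0,s-1]$. By Lemma 5, we may use (7) with $t=s$ and $M=T_l$. Together with Lemma 7, this gives

$$\|y\|_{\Theta_l}\le\|y\|_{F(\Sigma_l)}+\|y\|_{T_l}+CR_{T_l}(y)+C\epsilon^{(s-3)/2}|y| .$$

We bound the first three terms for $l\ge2$.

1. By (5), $y\perp\mathcal W_{<s/2}$. Lemma 5 gives $\|y\|_{F(\Sigma_l)}\lesssim\epsilon^{s/2-1}|y|\le\epsilon^{(s-3)/2}|y|$.

2. We have $\|y\|_{T_l}\le\|P^\top y\|_{\Theta_{l-1}}+\|y\|_B$. If $s>1$, then $\|y\|_B=0$ because $g_i\in\mathcal U_1$. If $s\le1$, then $\|y\|_B\lesssim|y|\le\epsilon^{(s-3)/2}|y|$.

3. Let $\Gamma\in\mathcal P_a$ with $1\le a<s$. Since $\mathbf 1_\Gamma g_i\in\mathcal A_a\subseteq\mathcal U_a$, we have $\|\mathbf 1_\Gamma y\|_B=0$. By (5), $P^\top(\mathbf 1_\Gamma y)\perp\mathcal U_{<s-a}$. Induction gives $\|\mathbf 1_\Gamma y\|_{T_l}\lesssim\epsilon^{(s-a-3)/2}|y|$. Hence $R_{T_l}(y)\lesssim\epsilon^{(s-3)/2}|y|$.

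Let $\nu_l=\sup\{\|y\|_{\Theta_l}:y\perp\mathcal U_{<s},\ |y|_*\le1\}$. The space $\mathcal U_{<s}$ contains $\mathbf 1$ and is $P$-invariant. Therefore $\nu_l\le\alpha\nu_{l-1}+C\epsilon^{(s-3)/2}$, and (3) finishes the proof. ∎

### B.3 Lower Bounds for the GNTK

**Lemma 9.** *Eventually, $|\langle\mathbf 1,x\rangle|\lesssim\epsilon^{3/2}\|x\|_{\Theta_l}+\epsilon^{1/2}|x|$ for all $x$.*

*Proof.* Put $\omega_l=\mu^\top\Theta_l\mu$. Every entry of $\dot F(\Sigma_l)$ is $1-O(\epsilon)$, and $\mu^\top T_l\mu\ge\omega_{l-1}$. Thus (1) and Lemma 2 give, for $l\ge 2$,

$$\omega_l\ge c\Lambda_l+\chi\omega_{l-1}-C\epsilon\tau_l .$$

Lemma 8 with $s=1$, applied to $e_u-\mu$, gives $\tau_l\le2\omega_{l-1}+C\Lambda_l$. Also $1-\chi\le1/\Lambda_l\le\epsilon$. So eventually

$$\omega_l\ge(1-C\epsilon_l)\omega_{l-1}+c\Lambda_l .$$

Iterate this over the last $\lfloor\sqrt{\Lambda_l}\rfloor$ layers, on which the effective depth is at least $\Lambda_l/2$. We obtain $\omega_l\gtrsim\Lambda_l^{3/2}$.

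Finally, Lemma 8 applied to $x-\langle\mathbf 1,x\rangle\mu$ gives $|\langle\mathbf 1,x\rangle|\sqrt{\omega_l}\le\|x\|_{\Theta_l}+C\epsilon^{-1}|x|$. ∎

**Lemma 10.** *For every $s\geq 0$, eventually $\|y\|_{\Theta_l}\gtrsim\epsilon^{(s-3)/2}|y|$ for all $y\in\mathcal U_s$.*

*Proof.* By (2), (11) and the Schur product theorem,

$$\|y\|^2_{\Theta_l}\gtrsim\epsilon^a\|P^\top(\mathbf 1_\Gamma y)\|^2_{\Theta_{l-1}}\qquad(\Gamma\in\mathcal P_a).$$

So for each fixed $\varphi\in\mathcal A_a$, eventually

$$\|P^\top(\varphi y)\|_{\Theta_{l-1}}\lesssim\epsilon^{-a/2}\|y\|_{\Theta_l}. \tag{12}$$

A generator of $\mathcal U_s$ has the form $f=H\mathbf 1$, where $H=\mathrm{diag}(\varphi_1)P\cdots\mathrm{diag}(\varphi_m)P$. Using (12) $m$ times gives $\|H^\top y\|_{\Theta_{l-m}}\lesssim\epsilon^{-s/2}\|y\|_{\Theta_l}$. Lemma 9 at layer $l-m$, with $x=H^\top y$, now yields

$$|\langle f,y\rangle|\lesssim\epsilon^{(3-s)/2}\|y\|_{\Theta_l}+\epsilon^{1/2}|y| .$$

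Sum this over a fixed basis of $\mathcal U_s$ consisting of generators. For $y\in\mathcal U_s$ the resulting left side is $\gtrsim|y|$, so it eventually absorbs the last term. ∎

### B.4 Proof of Theorem 1(a)

We have $\dim\mathcal U_{<s_i}<i\le\dim\mathcal U_{s_i}$. Lemmas 8 and 10 and the Courant–Fischer theorem give

$$\lambda_i(\Theta_l)\asymp\epsilon^{s_i-3}=\Lambda_l^{(3-s_i)/2}.$$

The space $\mathcal U_s$ consists of the constants for $s<1$, and $\dim\mathcal A_1\ge2$. Hence $s_1=0$ and $s_2=1$.

For $a\ge1$, (4) gives $P\mathcal A_a\subseteq\mathcal A_{3a/2}$. So either $\mathcal A_{3a/2}$ is strictly larger than $\mathcal A_a$, or $\mathcal A_a$ is $P$-invariant and equals $\mathcal A_\infty$. Starting from $a=1$, the dimension can increase at most $r-2$ times. Since $\mathcal A_a\subseteq\mathcal U_a$, we obtain $s_r\le(3/2)^{r-2}$. ∎

## C Appendix: Proof of Theorem 3

**The case $\chi=1$.** The hypothesis gives $r=n$ and $s_n=1$. Apply Theorem 1.

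**The case $\chi<1$.** The upper bounds in Lemma 2 hold for every $\chi\in(0,1)$, so $\Sigma_l$ and $\Theta_l$ are bounded. By (1), for $l>n$,

$$\Sigma_l\succeq M_0:=\sum_{j=0}^{n-1}(\chi/2)^jP^jB(P^j)^\top .$$

The range of $M_0$ is the span of all $P^jg_i$. It contains $\lim_jP^jg_1=(\mu^\top g_1)\mathbf 1$, so it equals $\mathcal V_1$. This space contains $\mathbf 1$ and separates nodes. Hence no nonzero vector supported on two nodes is orthogonal to it.

It follows that the Gram vectors $z_u$ of any $M\succeq M_0$ are pairwise linearly independent. The functions $\phi(\langle z_u,\cdot\rangle)$ then have distinct hyperplanes of non-differentiability. They are therefore linearly independent, and $F(M)\succ0$. By compactness, $\Theta_l\succeq\chi F(\Sigma_l)\succeq cI$ for all $l>n$.

**The case $\chi>1$.** Divide $\Sigma_l$ and $T_l$ by $\chi^l$, and $\Theta_l$ by $\chi^{l+1}$. The new kernels obey (2) with $\chi$ replaced by $1$ and with source $\chi^{-l-1}B$ at step $l$.

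As in Lemma 2, the diagonal of $\Sigma_l$ is bounded, $\tau_l\lesssim l$, and $\mu^\top\Sigma_l\mu\ge c$ for $l\ge2$. Lemma 1 shows in turn that $\mathrm{var}_{\mathcal P_0}(\Sigma_l)$, all angles, and $\mathrm{var}_{\mathcal P_0}(\Theta_l)$ decay exponentially. Thus $\lambda_2(\Theta_l)$ decays exponentially, while $\lambda_1(\Theta_l)\ge c$.

**Initial residual connections.** The values $g_i(u)$ determine $x_u$. Distinct features therefore give $\mathcal A_1=\mathbb R^n$.

**Almost every graph.** Choose $G$ uniformly at random. Group the nodes $w$ into classes by the square-free part of $d_w$. Let $J_{uv}$ be the set of nodes other than $u,v$ that are adjacent to exactly one of them.

With probability $1-o(1)$, $G$ is connected and the following hold.

- Every $J_{uv}$ has at least $n/3$ nodes, and every $d_w$ is within $n^{0.55}$ of $n/2$. Both follow from the Chernoff bound.
- No value of $d$ is taken by more than $n^{0.8}$ nodes. This follows from Markov's inequality, since the expected number of pairs with equal degrees is $O(n^{3/2})$.

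In this range of degrees, distinct integers with the same square-free part differ by at least $\sqrt n$. Each class therefore has $O(n^{0.85})$ nodes, and every $J_{uv}$ meets at least $n^{0.1}$ classes.

Now fix $u\ne v$. Condition on $G-\{u,v\}$, on whether $uv$ is an edge, and on the number of edges from each other node to $\{u,v\}$. This determines $J_{uv}$ and all $d_w$ with $w\ne u,v$. For $w\in J_{uv}$, let $\eta_w=\pm1$ record whether $w$ is adjacent to $u$ or to $v$. These signs are independent and uniform.

If neither $g_1$ nor $Pg_1$ separates $u$ from $v$, then $d_u=d_v$ and

$$\sum_{w\in J_{uv}}\eta_wd_w^{-1/2}=0 .$$

Square roots of distinct square-free integers are linearly independent over $\mathbb Q$, so the sum vanishes within each class. For each class that meets $J_{uv}$, this has probability at most $1/2$, independently of the other classes. A union bound shows that $\mathcal A_1\ne\mathbb R^n$ with probability at most $o(1)+n^22^{-n^{0.1}}$. ∎

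## D Appendix: Proof of Theorem 4

**Upper bound on $s_n$.** On $G_k$, the function $d$ takes the values $3,4,5,6$, whose inverse square roots are linearly independent over $\mathbb Q$. So the pair $(g_1(u),Pg_1(u))$ determines $d_u$ and the multiset of values of $d$ on the neighbours of $u$. For the first nine nodes these data are:

| Node | $d_u$ | Values of $d$ on neighbours |
|---|---|---|
| $o$ | 3 | 4, 5 |
| $E_1(1)$ | 4 | 3, 5, 5 |
| $E_1(-1)$ | 3 | 5, 5 |
| $E_1'(1)$ | 5 | 3, 4, 5, 5 |
| $E_1'(-1)$ | 4 | 5, 5, 5 |
| $Q_1(1,1)$ | 5 | 4, 5, 5, 6 |
| $Q_1(1,-1)$ | 5 | 4, 4, 5, 6 |
| $Q_1(-1,1)$ | 5 | 3, 5, 5, 6 |
| $Q_1(-1,-1)$ | 5 | 3, 4, 5, 6 |

Every other node has $d_u=6$, or has data $(3;5,6)$, $(5;5,5,6,6)$, $(5;5,5,5,5)$ or $(5;3,3,5,5)$. Hence these nine nodes are singletons of $\mathcal P_1$.

Suppose that $j<k$ and that the nodes of $Q_j$ are singletons of $\mathcal P_a$, where $a=(3/2)^{j-1}$. Let $h$ equal $\eta\eta'$ at $Q_j(\eta,\eta')$ and $0$ outside $Q_j$. Then $h\in\mathcal A_a$, so $Ph$ and $P^2h$ lie in $\mathcal V_{3a/2}$ by (4).

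The function $Ph$ takes the values $\pm1/5$ on $Q_j$, $\pm2/5$ at $E_{j+1}(\pm1)$ and $\pm1/3$ at $E'_{j+1}(\pm1)$. It vanishes elsewhere. It therefore isolates each node of $E_{j+1}\cup E'_{j+1}$.

Among the zeros of $Ph$, the function $P^2h$ vanishes except on $Q_{j+1}$. There $d$ is constant, and $P^2h$ takes the four distinct nonzero values $(2\eta/5+\eta'/3)/d$. So all eight nodes with index $j+1$ are singletons of $\mathcal P_{3a/2}$.

By induction, $\mathcal A_{(3/2)^{k-1}}=\mathbb R^n$. Hence $r=n$ and $s_n\le(3/2)^{k-1}$.

**Lower bound on $s_n$.** For $1\le j\le k$, define two spaces:

- $\mathcal B_j$ is the algebra of functions that are constant on each block of index at least $j$.
- $\mathcal H_j$ consists of the functions that are affine in $(\eta,\eta')$ on $Q_j$ and constant on each block of index greater than $j$.

Then $\mathcal B_j\cdot\mathcal H_j\subseteq\mathcal H_j$, and $\mathcal H_{j-1}\subseteq\mathcal B_j$ for $j\ge2$. Every $\mathcal H_j$ contains $\mathbf 1$ and $g_1$.

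We check that $P\mathcal H_j\subseteq\mathcal H_j$. Let $f\in\mathcal H_j$. The function $d$ is constant on $Q_j$ and on each later block.

- On $Q_j$, the function $(A+I)f$ is the sum of $f$, a function of $\eta$, a function of $\eta'$ and a constant. It is therefore affine.
- An affine function has the same sum over $\{\eta\eta'=1\}$ as over $\{\eta\eta'=-1\}$. So $Pf$ is constant on $E_{j+1}$ and on $E'_{j+1}$.
- In each remaining block of index greater than $j$, all nodes have the same numbers of neighbours in each block, and $f$ is constant on those blocks.

Next, every tree function of cost less than $(3/2)^j$ lies in $\mathcal H_j$. We prove this for all $j$ together, by induction on the construction $P(f_1\cdots f_m)$. First, $f_1\in\mathcal H_j$. If $m\ge2$, then $3b_2/2\le b_1+b_2/2<(3/2)^j$, so $1\le b_2<(3/2)^{j-1}$. Hence $j\ge2$ and $f_2,\dots,f_m\in\mathcal H_{j-1}\subseteq\mathcal B_j$. In either case the product lies in $\mathcal H_j$, and so does its image under $P$.

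Finally, let $s<(3/2)^{k-1}$. Then $\mathcal V_s\subseteq\mathcal H_{k-1}\subseteq\mathcal B_k$, so $\mathcal A_s\subseteq\mathcal B_k$. Every chain in Definition 2 therefore lies in $\mathcal H_k$, which has dimension $n-1$. Thus $s_n\ge(3/2)^{k-1}$.

So $s_n=(3/2)^{k-1}$, and Theorem 1 gives the stated condition number. ∎
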